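# Fourier distances and the price of misspecification in model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** One may choose between two candidate distributions assuming that one of them is true, as in Cox's problem, or look for the one closer to a population that may equal neither, as in Vuong's problem. We call the largest ratio of the two minimax risks, over convex classes of populations, the price of misspecification. It is studied for all translation invariant distances between smooth, compactly supported densities on $\mathbb R^d$ that come from a continuous norm, under a mild condition excluding privileged frequencies. The price is bounded in the sample size $n$ if and only if the squared distance is a weighted integrated squared difference of characteristic functions (CFs), possibly plus a squared seminorm of the difference of means. For all other such distances, including the Kolmogorov, Wasserstein-1 and total variation distances, the price is $n^{1/2-o(1)}$, essentially the largest possible. For densities on the unit cube bounded by two, and norms lying between $L^1$ and some $L^\beta$ with $\beta<\infty$, we also determine exactly when Vuong's problem has a uniformly consistent solution.

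**Keywords** Characteristic function · Model selection · Misspecified models · Minimax risk · Probability metrics

## 1 Introduction

The aim of this paper is to find out which distances allow misspecified models to be compared as easily as correctly specified ones. There are two classical formulations of the choice between models. Cox (1961, 1962) assumes that one model contains the population. Vuong (1989) drops this assumption and asks which model is closer to the population. The second formulation depends on a discrepancy measure. Vuong used the Kullback–Leibler divergence, and Vuong and Wang (1993) a Chi-square distance. Jiménez-Gamero et al. (2016) developed both approaches for

$$D_W^2(P,Q)=\int |c_P(t)-c_Q(t)|^2\,\mathrm dW(t),\tag{1}$$

where $c_P$ is the CF of $P$ and $W$ is a weight measure. We call (1) a Fourier distance, and we allow $W$ to be infinite. Related tests based on kernels are due to Bounliphone et al. (2016) and Brück et al. (2023).

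The usual argument for (1) is convenience, since CFs are often tractable when likelihoods are not. Many other distances also avoid the likelihood, and this argument gives no statistical reason to prefer (1) to them. We show that there is such a reason.

Suppose that the population is known to lie in a convex class, such as the mixtures of some given distributions. Let the loss be the excess distance of the selected model over the better one. Under a Fourier distance, the minimax risk of Vuong's problem is at most seven times that of Cox's problem, whatever the class, the dimension and the sample size. Our main result is the converse. Among translation invariant distances that come from a continuous norm and have no privileged frequencies, a bound of this kind holds only for (1), apart from a term involving the means. For any other such distance and each $n$, there is a finite mixture class on which Cox's problem is solved at nearly the parametric rate, while no rule based on $n$ observations identifies the closer model appreciably better than a coin. Neither an inner product nor a Fourier form is assumed. Both are consequences of the statistical requirement.

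The positive half belongs to the theory of tests between convex sets (Le Cam 1986; Donoho and Liu 1991; Juditsky and Nemirovski 2009). Juditsky and Nemirovski (2021) apply that theory to selection problems and give a special procedure for Euclidean seminorms. We know of no earlier converse.

The known negative results are of a different kind. Bousquet et al. (2019) proved that selection in total variation loses a factor of three. Aiyer et al. (2026) extended this to suprema over classes of sets with infinite Vapnik–Chervonenkis dimension, the population being unrestricted. Park et al. (2023) construct exact tests of relative fit for some discrepancies and approximate tests for others. Gao et al. (2025) show that only the Kullback–Leibler divergence, among smooth $f$-divergences, has differences that are linear in the population. That is a statement about one type of statistic, whereas ours concerns all decision rules. Finally, Modeste and Dombry (2024) describe the translation invariant distances that are already known to come from a kernel.

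Section 2 defines the two risks and gives the upper bounds. Section 3 contains the characterization. The unfavourable classes used there depend on $n$, so Sect. 4 studies a single natural class, that of bounded densities, with no invariance assumption. Examples are given in Sect. 5 and conclusions in Sect. 6. The proofs are collected in Sect. 7.

We close this section with some notation. Distributions $P,Q,F,G$ have Lebesgue densities $p,q,f,g$. The $L^\beta$ norm of a function is $\|\cdot\|_\beta$, and the $\ell_\nu$ norm of a vector is $|\cdot|_\nu$. For a function $x$ on $\mathbb R^d$ we write

$$\hat x(t)=\int e^{\mathrm it'u}x(u)\,\mathrm du,\qquad \mu(x)=\int u\,x(u)\,\mathrm du,\qquad \tau_sx=x(\cdot-s).$$

The Rademacher functions $r_1,\dots,r_m$ are the coordinates on $\{-1,1\}^m$ with the uniform law. We also regard them as orthogonal vectors of length $2^m$.

## 2 The two selection problems

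Let $\mathcal P$ be a convex class of distributions and let $D(P,Q)=\|p-q\|$ for some norm. We assume that the diameter $\Delta$ of $\mathcal P$ is positive and finite. The data are $n$ independent observations from $P\in\mathcal P$.

Given candidates $F,G\in\mathcal P$, a rule is a measurable function $\phi$ of the sample with values in $[0,1]$, giving the probability of selecting $G$. Its risk is

$$R(\phi,P)=(1-E_P\phi)D(P,F)+(E_P\phi)D(P,G)-\min\{D(P,F),D(P,G)\}.$$

The minimax risks with and without the assumption that one candidate is true are

$$R_n^C(\mathcal P)=\sup_{F,G\in\mathcal P}\inf_\phi\max_{P\in\{F,G\}}R(\phi,P),\qquad R_n^V(\mathcal P)=\sup_{F,G\in\mathcal P}\inf_\phi\sup_{P\in\mathcal P}R(\phi,P).$$

By Cox's and Vuong's problems we mean these two decision problems. The candidates are completely specified, so none of the difficulties found below is caused by parameter estimation.

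**Proposition 1** *For every norm, $R_n^C(\mathcal P)\ge 9\Delta/(128\sqrt n)$ and*

$$1\le R_n^V(\mathcal P)/R_n^C(\mathcal P)\le 8\sqrt n.$$

For Hilbert norms, and for finite dimensional modifications of them, the ratio stays at the lower end of this range.

**Theorem 1** (a) *If the norm comes from an inner product, then $R_n^V(\mathcal P)\le 7R_n^C(\mathcal P)$.*

(b) *Suppose that $\|x\|^2=\|x\|_0^2+N^2(\ell(x))$, where $\|\cdot\|_0$ is a Hilbert seminorm, $\ell$ is linear with values in $\mathbb R^k$, and $N$ is a seminorm. For any $F_1,\dots,F_M\in\mathcal P$, $M\ge2$, there is a randomized selector $\hat\jmath$ such that, for all $P\in\mathcal P$,*

$$E_PD(P,F_{\hat\jmath})\le\min_jD(P,F_j)+K_k(\log M)\,R_n^C(\mathcal P),$$

*where $K_k$ depends only on $k$.*

Part (b) also covers the choice between two finite families, whether separate, overlapping or nested: select a family containing $F_{\hat\jmath}$. The rules in Theorem 1 may use the knowledge of $\mathcal P$. The theorem is a variant of the known results on convex hypotheses cited above, and we prove it in the form needed here.

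## 3 Translation invariant distances

### 3.1 Statement of the problem and main results

Let $\mathcal M$ be the set of distributions on $\mathbb R^d$ with infinitely differentiable, compactly supported densities. Their differences span

$$\mathcal E=\Big\{x\in C_c^\infty(\mathbb R^d):\ \int x=0\Big\}.$$

We use this small domain so that as many distances as possible are defined on it.

**Assumption 1** $D(P,Q)=\|p-q\|$ for a norm on $\mathcal E$ such that $\|\tau_sx\|=\|x\|$ for all $s$ and $x$. The norm is continuous: $\|x_k\|\to0$ whenever the $x_k$ are supported in a fixed compact set and their derivatives of each order tend to zero uniformly.

The *price of misspecification* is

$$\kappa_n(D)=\sup_{\mathcal P}R_n^V(\mathcal P)/R_n^C(\mathcal P),$$

where the supremum is over convex classes $\mathcal P\subset\mathcal M$ of positive finite diameter. The next definition describes an extreme way in which this price can be large.

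**Definition 1** Let $0<\alpha<1/2$. The distance $D$ *breaks down at rate $\alpha$* if there is $c>0$ with the following property. For every $n$ there are a class $\mathcal P$, which is the convex hull of finitely many members of $\mathcal M$ and has diameter $\Delta>0$, and candidates $F,G\in\mathcal P$, such that:

(B1) $R_k^C(\mathcal P)\le c^{-1}\Delta k^{-\alpha}$ for all $k\ge1$.

(B2) Every rule based on $n$ observations satisfies

$$\sup_{P\in\mathcal P_F}E_P\phi+\sup_{P\in\mathcal P_G}E_P(1-\phi)\ge0.99,$$

where $\mathcal P_F=\{P\in\mathcal P:D(P,F)\le D(P,G)-c\Delta\}$ and $\mathcal P_G$ is defined symmetrically.

Thus a test of the hypothesis that $F$ is at least as close as $G$ has worst-case power at most $0.01$ above its level, even when $G$ is closer by a fixed fraction of the diameter.

Let $\Lambda$ be the set of frequencies controlled by $D$. That is, $t\in\Lambda$ if $t\ne0$ and there is $K_t<\infty$ such that $|c_P(t)-c_Q(t)|\le K_tD(P,Q)$ for all $P,Q\in\mathcal M$.

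**Theorem 2** *Suppose that Assumption 1 holds and that, for some $\alpha\in(0,1/2)$, $D$ does not break down at rate $\alpha$. Then $\Lambda$ is at most countable, and*

$$\|x\|^2=\int|\hat x(t)|^2\,\mathrm dW(t)+N^2(\ell(x)),\qquad x\in\mathcal E.\tag{2}$$

*Here $W$ is a symmetric, locally finite measure on $\mathbb R^d\setminus\{0\}$, $\ell(x)=\big(\mu(x),(\hat x(t))_{t\in\Lambda}\big)$, and $N$ is a seminorm on $\ell(\mathcal E)$.*

A nonempty countable $\Lambda$ means that the distance singles out certain frequencies. The following assumption excludes this.

**Assumption 2** $\Lambda$ is empty or uncountable.

Assumption 2 holds if each change of the unit of measurement turns $D$ into an equivalent distance, because $\Lambda$ is then invariant under dilations. It also holds if $d\ge2$ and $D$ is rotation invariant. We can now state the main result.

**Theorem 3** *Under Assumptions 1 and 2, exactly one of the following statements is true.*

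(a) *There are a measure $W$ on $\mathbb R^d\setminus\{0\}$ and a seminorm $N$ on $\mathbb R^d$ such that*

$$D^2(P,Q)=\int|c_P(t)-c_Q(t)|^2\,\mathrm dW(t)+N^2(E_PX-E_QX),\qquad P,Q\in\mathcal M,\tag{3}$$

*and $\sup_n\kappa_n(D)<\infty$.*

(b) *$D$ is not of the form (3), it breaks down at every rate $\alpha\in(0,1/2)$, and $\kappa_n(D)=n^{1/2-o(1)}$.*

**Remark 1** If $D$ is bounded on $\mathcal M$, then $N=0$ in (3), as is seen by comparing a distribution with its translates. For bounded distances satisfying the two assumptions, the price is therefore at most 7 if $D$ is a Fourier distance and is $n^{1/2-o(1)}$ otherwise.

**Remark 2** The class in Definition 1 must be allowed to depend on $n$. For the Kolmogorov distance, Proposition 1 and the convergence rate of the empirical distribution function show that both risks have order $n^{-1/2}$ on each fixed class. Theorem 3 concerns comparisons that are uniform in the class.

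### 3.2 Homogeneous distances

We say that $D$ is homogeneous of degree $\gamma\in\mathbb R$ if multiplying the observations by $\sigma>0$ multiplies all distances by $\sigma^\gamma$.

**Corollary 1** *Let $D$ satisfy Assumption 1, be invariant under orthogonal transformations, and be homogeneous of degree $\gamma$. Then $\kappa_n(D)$ is bounded if and only if $\gamma<1$ and, for some $K>0$,*

$$D^2(P,Q)=K\int\frac{|c_P(t)-c_Q(t)|^2}{|t|^{d+2\gamma}}\,\mathrm dt,\qquad P,Q\in\mathcal M.$$

For $0<\gamma<1$ these are the energy distances. Székely and Rizzo (2013) characterized them by invariance and homogeneity within the family (1). In Corollary 1, membership of that family is a conclusion.

## 4 Populations with bounded densities

Let $\mathcal B$ be the class of all distributions on $[0,1]^d$ whose densities are bounded by 2. Let $\mathcal E_b$ be the space of bounded measurable functions on the cube with integral zero. No invariance is required in this section.

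**Assumption 3** $D$ comes from a norm on $\mathcal E_b$ satisfying $K_1^{-1}\|x\|_1\le\|x\|\le K_1\|x\|_\beta$ for some $K_1<\infty$ and $2\le\beta<\infty$.

Under this assumption $R_n^C(\mathcal B)\to0$, by (5) below. However, the members of $\mathcal B$ cannot be estimated uniformly consistently in $L^1$, so Vuong's problem cannot be solved by first estimating the population. For a Hilbert norm this is no obstacle, because the part that is quadratic in $p$ cancels in $D^2(P,F)-D^2(P,G)$. The next result says that such a cancellation is the only way to succeed. Define the parallelogram defect

$$\Pi(x,y)=\|x+y\|^2+\|x-y\|^2-2\|x\|^2-2\|y\|^2.$$

**Theorem 4** *Under Assumption 3, $R_n^V(\mathcal B)\to0$ if and only if*

$$\Pi(x_k,y_k)\to\Pi(x,y)\tag{4}$$

*whenever $x_k,y_k,x,y\in\mathcal E_b$ are uniformly bounded and $\hat x_k\to\hat x$, $\hat y_k\to\hat y$ pointwise.*

In other words, the norm may depart from the parallelogram law only through a quantity that is continuous in the CFs, which can always be estimated.

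## 5 Some examples

### 5.1 Example 1

The following distances satisfy Assumptions 1 and 2, since a change of units replaces each by an equivalent distance: the $L^\nu$ distances between densities, $1\le\nu\le\infty$, and the Kolmogorov, Wasserstein-1 and bounded Lipschitz distances.

The assumptions also hold for $\|x\|=(\int|\hat x|^\nu w)^{1/\nu}$, where $w$ is positive and integrable and $1\le\nu<\infty$. Here $\Lambda$ is empty. Indeed, given $t\ne0$, choose $s$ with $s't=2\pi$. The averages $J^{-1}\sum_{j\le J}\tau_{js}x$ keep the value $\hat x(t)$, while their norms tend to zero by dominated convergence.

Take $x=\partial_1\cdots\partial_dy$ with $0\ne y\in\mathcal E$. Then $\mu(x)=0$, so (3) would imply $\Pi(x,\tau_sx)=0$ for all $s$. As $|s|\to\infty$, the two ratios $\|x\pm\tau_sx\|/\|x\|$ have the common limit shown below, where $U$ is uniform on $[0,2\pi]$.

| Distance | Limit | Reason |
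|---|---|---|
| $L^\nu$ between densities | $2^{1/\nu}$ | disjoint supports |
| Kolmogorov | $1$ | $y$ and $\tau_sy$ have disjoint supports |
| Wasserstein-1, bounded Lipschitz | $2$ | test functions on distant supports can be joined |
| Weighted $L^\nu$ between CFs | $(E\lvert1+e^{\mathrm iU}\rvert^\nu)^{1/\nu}$ | Riemann–Lebesgue lemma |

The parallelogram law requires the limit $\sqrt2$. Hence all these distances break down, except those with $\nu=2$. In particular, using CFs is not enough: the square in (1) is essential.

### 5.2 Example 2

Let $D_W$ have a Gaussian weight and fix nonzero frequencies $t_1\ne\pm t_2$. Put

$$D^2(P,Q)=D_W^2(P,Q)+\max_{i=1,2}|c_P(t_i)-c_Q(t_i)|^2.$$

The price is bounded by Theorem 1(b). Yet $D$ is not of the form (3), because the parallelogram law fails on $\{x:\mu(x)=0\}$. So Assumption 2 cannot be removed from Theorem 3. The last term of (2) corresponds to methods based on means or on selected values of the CF, such as that of Feigin and Heathcote (1976).

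### 5.3 Example 3

Let $A(x)$ be the Wasserstein-1 norm on the cube, which is continuous under the convergence in Theorem 4. The norm $\{\|x\|_2^2+A^2(x)\}^{1/2}$ satisfies (4), so it permits uniformly consistent selection on $\mathcal B$.

The equivalent norm $\|x\|_2+A(x)$ does not. If $x\ne0$ and $y_k(u)=\sqrt2\cos(2\pi ku_1)$, then

$$\Pi(x,y_k)\to4A(x)\big\{(\|x\|_2^2+1)^{1/2}-\|x\|_2\big\}>0=\Pi(x,0).$$

## 6 Conclusions

Under Assumptions 1 and 2, and apart from a term in the means, Fourier distances are exactly those for which misspecification costs only a constant factor on every convex class. For every other distance the worst-case cost has the largest possible exponent. Under Assumption 3, a version of the same restriction already appears on the fixed class of bounded densities.

These results concern distances that come from norms. They do not cover the Kullback–Leibler divergence, the Hellinger distance or Wasserstein distances of order above one, and they do not indicate which weight $W$ to use. We do not know whether $n^{1/2-o(1)}$ can always be sharpened to a constant multiple of $n^{1/2}$.

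## 7 Proofs

Let $\rho(P,Q)=\int\sqrt{pq}$. We use the standard inequalities (Tsybakov 2009, Sect. 2.4)

$$\tfrac12\rho^{2n}\le\int\min(p^{\otimes n},q^{\otimes n})\le\rho^n\le\exp(-n\|p-q\|_1^2/8).\tag{5}$$

The integral is the smallest sum of error probabilities of a test between $P$ and $Q$.

**Proof of Proposition 1** Put

$$\omega=\sup\{D(P,Q):P,Q\in\mathcal P,\ 1-\rho(P,Q)\le1/(4n)\}.$$

Since $\{1-1/(4n)\}^n\ge3/4$, (5) gives

$$R_n^C(\mathcal P)\ge9\omega/64.\tag{6}$$

For any $P,Q$, the two mixtures $(1/2\pm t)P+(1/2\mp t)Q$ are at distance $2tD(P,Q)$. Their affinity is at least $(1-4t^2)^{1/2}$, by the Cauchy–Schwarz inequality. Taking $t=1/(4\sqrt n)$ shows that $\omega\ge\Delta/(2\sqrt n)$. Finally, $R_n^C\le R_n^V$ by definition, and $\phi\equiv1/2$ gives $R_n^V\le\Delta/2$. □

**Lemma 1** *Let $L$ be affine on $\mathcal P$, with $|L(P)-L(Q)|\le D(P,Q)$. There is a test between $L<0$ and $L\ge0$ whose error probability at each $P\in\mathcal P$ is at most $\frac12e^{1/4}e^{-|L(P)|/(2\omega)}$.*

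*Proof* Let $\theta=1/(2n\omega)$ and $h=1-\rho(P,Q)$. If $4nh>1$, concavity of $\rho$ shows that the pair $P$, $(1-t)P+tQ$ with $t=1/(4nh)$ is admissible in the definition of $\omega$. Thus in all cases $D(P,Q)\le\omega\max(1,4nh)$, and so

$$e^{\theta D(P,Q)/2}\rho(P,Q)\le e^{1/(4n)}.\tag{7}$$

The tests form a weak* compact convex set, on which each error probability is affine and continuous. By the minimax theorem, it suffices to bound the Bayes risk for each finitely supported prior $\xi$, when an error at $P$ costs $e^{n\theta|L(P)|}$. This risk equals $\int\min(A_n,B_n)$, where

$$A_k=\sum_{L(P)\ge0}\xi(P)e^{k\theta L(P)}p^{\otimes k},\qquad B_k=\sum_{L(P)<0}\xi(P)e^{-k\theta L(P)}p^{\otimes k}.$$

Fix the first $k-1$ observations, with $A_{k-1}B_{k-1}>0$. As a function of the last observation, $A_k/A_{k-1}=\sum v(P)e^{\theta L(P)}p$ for some probability weights $v$. This equals $Z\bar p$, where $Z=\sum v(P)e^{\theta L(P)}$ and $\bar P\in\mathcal P$ is the mixture with weights $\bar v=ve^{\theta L}/Z$. Jensen's inequality gives

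$$1/Z=\sum\bar v(P)e^{-\theta L(P)}\ge e^{-\theta L(\bar P)}.$$

Hence $A_k\le A_{k-1}e^{\theta L(\bar P)}\bar p$. Likewise $B_k\le B_{k-1}e^{-\theta L(\bar Q)}\bar q$ for some $\bar Q\in\mathcal P$. Integrating one variable at a time and using (7), we obtain

$$\int\min(A_n,B_n)\le\int\sqrt{A_nB_n}\le e^{1/4}\sqrt{A_0B_0}\le e^{1/4}/2.\qquad\square$$

**Proof of Theorem 1** (a) For $F\ne G$ let $L(P)=\langle p-(f+g)/2,\,g-f\rangle/\|g-f\|$. Then

$$D^2(P,F)-D^2(P,G)=2D(F,G)L(P),\tag{8}$$

so $|D(P,F)-D(P,G)|\le2|L(P)|$. By (6), the test in Lemma 1 has risk at most

$$e^{1/4}\sup_{u\ge0}ue^{-u/(2\omega)}=2e^{-3/4}\omega\le7R_n^C(\mathcal P).$$

(b) Let $L$ be as in Lemma 1. Apply that lemma to $L-j\omega$ for each $j\in\mathbb Z$, and let $\hat L$ be the largest $j\omega$ for which $L\ge j\omega$ is accepted. It exists almost surely by the Borel–Cantelli lemma. Summing the error bounds over those $j$ with $|L(P)-j\omega|\ge u\omega$ gives

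$$\Pr\{|\hat L-L(P)|>(u+1)\omega\}\le6e^{-u/2},\qquad u>0.$$

By Auerbach's lemma there are linear functionals $\ell_1,\dots,\ell_k$ with $\max_i|\ell_i|\le N\circ\ell\le\sum_i|\ell_i|$. Estimate in the above way each $\ell_i(p-f_1)$. Estimate also the functional $L$ of part (a), formed with $\|\cdot\|_0$, for each pair of candidates; take $L=0$ if its denominator vanishes. The largest estimation error $e_*$ satisfies $Ee_*\le\omega[3+2\log\{6(M^2+k)\}]$.

Choose $\tilde P\in\mathcal P$ minimizing, to within $\omega$, the largest deviation from these estimates. This choice is measurable because the estimates take countably many values. Each functional differs at $P$ and $\tilde P$ by at most $\delta=2e_*+\omega$.

Select a candidate $F$ closest to $\tilde P$, and let $G$ be one closest to $P$. Put $T=D(P,F)-D(P,G)$ and $S=D(P,F)+D(P,G)$. The difference of squared distances is nonpositive at $\tilde P$. On passing to $P$, its Hilbert part increases by at most $2S\delta$, by (8), and its remaining part by at most $2k\delta S+k^2\delta^2$. Therefore

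$$TS\le(2+2k)\delta S+k^2\delta^2.$$

As $T\le S$, it follows that $T\le(2+3k)\delta$. Taking expectations and using (6) completes the proof. □

The converse results use the following published facts. A Banach space has type $\nu\in[1,2]$ if $E\|\sum r_jx_j\|\le K(\sum\|x_j\|^\nu)^{1/\nu}$ for some $K$ and all finite families. The spaces $L^\beta$, $2\le\beta<\infty$, have type 2. By Khintchine's inequality, all $L^\beta$ norms with $1\le\beta<\infty$ are equivalent on the span of the Rademacher functions, and $E|\sum c_jr_j|\ge|c|_2/2$. See Albiac and Kalton (2006) for background.

**(F1)** (Dvoretzky 1961) For all $m$ and $\delta>0$, an infinite dimensional normed space contains unit vectors $e_0,\dots,e_m$ with $(1-\delta)|c|_2\le\|\sum c_ie_i\|\le(1+\delta)|c|_2$.

**(F2)** (Maurey and Pisier 1976) If $\nu_0$ is the supremum of the types of an infinite dimensional Banach space, then the space contains a $(1+\delta)$-isomorphic copy of $\ell_{\nu_0}^J$ for all $J$ and $\delta>0$.

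**(F3)** (Brunel and Sucheston 1974; see Beauzamy and Lapresté 1984) A weakly null sequence whose norms are bounded away from zero has a subsequence such that $\|\sum_{i\le m}\pm c_ix_{k_i}\|\le3\|\sum_{i\le m}c_ix_{k_i}\|$ for all signs and coefficients, whenever $m\le k_1<\dots<k_m$.

**(F4)** (Rosenthal 1974) In a Banach space not containing $\ell_1$, and hence in a space of type greater than one, every bounded sequence has a weakly Cauchy subsequence.

**(F5)** (James 1964a) A nonreflexive Banach space contains a bounded sequence $(u_k)$ such that, for some $\theta>0$ and every $k$, the convex hulls of $\{u_i:i\le k\}$ and $\{u_i:i>k\}$ are at distance at least $\theta$.

**(F6)** (Jacobs–de Leeuw–Glicksberg decomposition; see Krengel 1985, Sect. 2.4) Let $\{\tau_s\}$ be a commutative group of linear isometries of a separable reflexive complex Banach space. There are a projection $\pi$ and a sequence $(s_k)$ such that $\tau_{s_k}x\to\pi x$ weakly for all $x$. The range of $\pi$ is the closed span of the common eigenvectors. Its kernel consists of the vectors whose orbit has zero in its weak closure. (A sequence suffices because the weak operator topology is metrizable on bounded sets in this setting.)

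We next isolate the geometric obstruction to model selection. Let $(\mathcal X,\|\cdot\|_*)$ be a real Banach space. Let $\|\cdot\|$ be a continuous norm on $\mathcal X$ that is equivalent to $\|\cdot\|_*$ on some infinite dimensional subspace. Fix $\nu\in(1,2]$. Call $x_1,\dots,x_m$ a *$K$-family* if $\|\sum c_jx_j\|_*\le K|c|_\nu$ for all $c$.

We say that *reversals of exponent $\nu$ occur* if there are $K,\varepsilon>0$ such that, for every $m$, some $K$-family $x_1,\dots,x_m$ and some $a,b$ with $\|a\|_*,\|b\|_*\le K$ satisfy

$$\|a\|\le\|b\|-\varepsilon,\qquad\|b+x_j\|\le\|a+x_j\|-\varepsilon,\quad1\le j\le m.\tag{9}$$

In the applications, $a$ and $b$ are the errors of the two candidates, and the $x_j$ are perturbations of the population that the sample cannot detect. Absence of reversals is a finite, uniform relative of property (M) of Kalton (1993). Conclusion (10) below corresponds to property $(m_2)$ of Kalton and Werner (1995).

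**Lemma 2** *Suppose that reversals of exponent $\nu$ do not occur, and that either*

(i) *the two norms coincide and $\nu<2$, or*

(ii) *$\nu=2$ and $(\mathcal X,\|\cdot\|_*)$ has type 2.*

*Then, for every $a\in\mathcal X$ and all weakly null sequences $(x_k)$ and $(y_k)$,*

$$\|a+x_k\|^2-\|a\|^2-\|x_k\|^2\to0,\tag{10}$$

$$\Pi(x_k,y_k)\to0.\tag{11}$$

*Proof* *Step 1.* For all $K,\delta>0$ there is $m_0(K,\delta)$ with the following property. If $\|a\|_*,\|b\|_*\le K$ and $\|a\|=\|b\|$, then fewer than $m_0$ members of any $K$-family satisfy

$$\big|\,\|a+x_j\|-\|b+x_j\|\,\big|>2\delta.$$

Indeed, if $\|a\|\le\delta$, no member does. Otherwise, those with $\|a+x_j\|>\|b+x_j\|+2\delta$ satisfy (9) with $\varepsilon=\delta$ and with $a$ replaced by $(1-\delta/\|a\|)a$. Their number is therefore bounded in terms of $K$ and $\delta$. The same argument applies with $a$ and $b$ interchanged.

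*Step 2.* For all $K,\varepsilon>0$ there is $m$ such that, whenever $\|a\|_*\le K$, every $K$-family of size $m$ has a member with

$$\big|\,\|a+x_j\|^2-\|a\|^2-\|x_j\|^2\big|\le\varepsilon.\tag{12}$$

To prove this, choose $K_0\ge1$ with $\|\cdot\|\le K_0\|\cdot\|_*$ on $\mathcal X$ and $\|\cdot\|_*\le K_0\|\cdot\|$ on the given subspace. For $0<\delta<1$ put $K'=2K_0^2K$ and $m=2m_0(K',\delta)$. Apply (F1) to that subspace, with the norm $\|\cdot\|$. The vectors $\|a\|e_i$, $1\le i\le m$, form a $K'$-family. For $1\le i,j\le m$ consider the three numbers

$$\|a+x_j\|,\qquad\big\|\,\|a\|e_i+x_j\big\|,\qquad\big\|\,\|a\|e_i+\|x_j\|e_0\big\|.$$

For fixed $i$, apply Step 1 to the pair $a$, $\|a\|e_i$ and the family $(x_j)$. The first two numbers differ by more than $2\delta$ for fewer than $m/2$ indices $j$. For fixed $j$, apply it to the pair $x_j$, $\|x_j\|e_0$ and the family $(\|a\|e_i)$. The last two numbers differ by more than $2\delta$ for fewer than $m/2$ indices $i$.

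Hence some pair $(i,j)$ is exceptional in neither sense. The third number is within $2\delta K_0K$ of $(\|a\|^2+\|x_j\|^2)^{1/2}$, so (12) holds when $\delta$ is small.

*Step 3.* In case (i), $\mathcal X$ has type $\nu$. Otherwise $\nu_0<2$ in (F2), and $\mathcal X$ contains almost isometric copies of $L^{\nu_0}(\{-1,1\}^m)$ for all $m$. In that space $r_1,\dots,r_m$ form a 1-family, and

$$\|1+r_j\|^2=4^{1-1/\nu_0}<2=\|1\|^2+\|r_j\|^2.$$

This contradicts Step 2.

*Step 4.* Suppose that the expression in (10) exceeds $\varepsilon$ in absolute value along a subsequence. Along it, $\|x_k\|_*$ is bounded above and away from zero. By (F3) and type $\nu$, a further subsequence satisfies

$$\Big\|\sum_{i\le m}c_ix_{k_i}\Big\|_*\le3E\Big\|\sum_{i\le m}r_ic_ix_{k_i}\Big\|_*\le K|c|_\nu,\qquad m\le k_1<\dots<k_m,\tag{13}$$

with $K$ independent of $m$. This contradicts Step 2 and proves (10).

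*Step 5.* Suppose that $|\Pi(x_k,y_k)|$ is bounded away from zero along a subsequence. Then so are $\|x_k\|_*$ and $\|y_k\|_*$. After passing to a further subsequence, both sequences satisfy (13), and

$$\psi(\sigma,\eta)=\lim_k\|\sigma x_k+\eta y_k\|^2$$

exists for all real $\sigma,\eta$. By (10), $\|a+\sigma x_k+\eta y_k\|^2\to\|a\|^2+\psi(\sigma,\eta)$. By equicontinuity, the convergence is uniform for $(a,\sigma,\eta)$ in compact sets. Given $J$ and $\varepsilon\in(0,1)$, we can therefore choose successively $J\le k_1<\dots<k_J$ so that

$$\Big|\,\Big\|\sum_{i\le J}(\sigma_ix_{k_i}+\eta_iy_{k_i})\Big\|^2-\sum_{i\le J}\psi(\sigma_i,\eta_i)\Big|\le\varepsilon\qquad\text{for all }|\sigma_i|,|\eta_i|\le1.\tag{14}$$

Moreover, $\|\sum\sigma_ix_{k_i}\|_*\le K|\sigma|_2$ and $\|\sum\eta_iy_{k_i}\|_*\le K|\eta|_2$, with $K$ independent of $J$ and $\varepsilon$. This follows from (14) and homogeneity in case (i), and from (13) in case (ii).

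Take $m$ from Step 2 for this $K$ and $\varepsilon$. Put $J=2^m$ and

$$a=J^{-1/2}\sum_{i\le J}x_{k_i},\qquad z_j=J^{-1/2}\sum_{i\le J}r_j(i)y_{k_i},\quad1\le j\le m.$$

Then $\|a\|_*\le K$, and the $z_j$ form a $K$-family by orthogonality of the $r_j$. By (14), the numbers $\|a\|^2$, $\|z_j\|^2$ and $\|a+z_j\|^2$ are within $\varepsilon$ of $\psi(1,0)$, $\psi(0,1)$ and $\{\psi(1,1)+\psi(1,-1)\}/2$, respectively. Now (12) yields

$$|\psi(1,1)+\psi(1,-1)-2\psi(1,0)-2\psi(0,1)|\le8\varepsilon.$$

The left side is $\lim_k|\Pi(x_k,y_k)|$ and $\varepsilon$ is arbitrary, which is a contradiction. □

The next lemma turns reversals into statistical examples. It uses the Chi-square bound for mixtures (see Ingster and Suslina 2003).

**Lemma 3** *Under Assumption 1, let $\mathcal X$ be the completion of $\mathcal E$, with $\|\cdot\|_*=\|\cdot\|$. Let $0<\alpha<1/2$. If reversals of exponent $\nu=1/(1-\alpha)$ occur, then $D$ breaks down at rate $\alpha$.*

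*Proof* It suffices to find $K',\varepsilon'>0$ and, for each $m$, a number $\lambda>0$ and distributions $F,G,P_0,\dots,P_m\in\mathcal M$ with the following three properties, where $\mathcal P$ is their convex hull.

(C1) $D(P,Q)\le K'\lambda\|p-q\|_1^{2\alpha}$ for all $P,Q\in\mathcal P$.

(C2) $D(P_0,F)\le D(P_0,G)-\varepsilon'\lambda$, and $D(P_j,G)\le D(P_j,F)-\varepsilon'\lambda$ for $1\le j\le m$.

(C3) For $1\le i,j\le m$, $P_j\ll P_0$ and the numbers $\gamma_{ij}=\int(p_i-p_0)(p_j-p_0)/p_0$ satisfy $\gamma_{jj}\le1$ and $|\gamma_{ij}|\le1/m$ for $i\ne j$.

Indeed, (C1) and (C2) give $\varepsilon'\lambda\le\Delta\le2K'\lambda$. By (5) and (C1),

$$R_k^C(\mathcal P)\le K'\lambda\sup_{u\ge0}u^{2\alpha}e^{-ku^2/8}\le3K'\lambda k^{-\alpha}.$$

The Chi-square divergence of $m^{-1}\sum_{j=1}^mP_j^{\otimes n}$ from $P_0^{\otimes n}$ is

$$m^{-2}\sum_{i,j}(1+\gamma_{ij})^n-1\le(1+1/m)^n-1+2^n/m,$$

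which tends to zero as $m\to\infty$ with $n$ fixed. Thus (B1) and (B2) hold for large $m$, with $c=\varepsilon'/(3K')$.

In both cases below we take $y\in\mathcal E$ with $\|y\|_1=1/2$, and a smooth compactly supported density $h\ge|y|$. We write $(y_i,h_i)$, $i\ge1$, for translates of $(y,h)$ with pairwise disjoint supports. Note that $\int y^2/h\le1/2$.

*Case 1: $\inf_{x\ne0}\|x\|/\|x\|_1=0$.* By approximation, after changing $K$ and $\varepsilon$, the vectors in (9) may be taken in $\mathcal E$. Put

$$v_0=0,\qquad v_j=x_j\ \ (1\le j\le m),\qquad v_{m+1}=-a,\qquad v_{m+2}=-b.$$

Choose a smooth compactly supported density $h_0$ and $\lambda>0$ such that $\lambda|v_j|\le h_0/m$ for all $j$. Then choose $y$ with $\|y\|\le\lambda\varepsilon/8$, and place the $h_i$, $i\ge1$, outside the support of $h_0$. With $J=2^{m+2}$ and $r_0=0$, define

$$p_j=\frac12(h_0+\lambda v_j)+\frac1{2J}\sum_{i=1}^J\{h_i+r_j(i)y_i\},\qquad0\le j\le m+2.$$

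Set $F=P_{m+1}$ and $G=P_{m+2}$. The second term makes these distributions statistically well separated, but changes each distance by at most $\|y\|$. Hence (9) gives (C2) with $\varepsilon'=\varepsilon/4$. Property (C3) follows from

$$\gamma_{ij}=\frac{\lambda^2}2\int\frac{v_iv_j}{h_0}+\frac{1_{\{i=j\}}}2\int\frac{y^2}h.$$

For $P,Q\in\mathcal P$ write $p-q=\sum_{j\ge1}c_j(p_j-p_0)$ with $|c|_1\le2$. Then

$$\|p-q\|_1\ge\tfrac14E\Big|\sum c_jr_j\Big|\ge|c|_2/8.$$

Since $\varepsilon\le K$, we also have

$$D(P,Q)\le\tfrac32K\lambda|c|_\nu+\tfrac12\|y\|\,|c|_2\le2K\lambda|c|_\nu.$$

Hölder's inequality gives $|c|_\nu\le|c|_1^{1-2\alpha}|c|_2^{2\alpha}$, so (C1) holds with $K'=32K$.

*Case 2: $\inf_{x\ne0}\|x\|/\|x\|_1>0$.* We use the blocking argument of James (1964b) to reduce to a total variation example, similar in spirit to that of Bousquet et al. (2019). The increasing limit

$$\lambda=\lim_{k\to\infty}\inf\Big\{\Big\|\sum_{i\ge k}a_iy_i\Big\|:\ (a_i)\text{ finitely supported},\ \sum_{i\ge k}|a_i|=1\Big\}$$

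is positive and finite. Start at an index for which the infimum is at least $0.99\lambda$. Beyond it, choose disjoint finite blocks $z_l=\sum_{i\in I_l}a_iy_i$ with $\sum_{i\in I_l}|a_i|=1$ and $\|z_l\|\le1.01\lambda$. Then

$$0.99\lambda|\theta|_1\le\Big\|\sum\theta_lz_l\Big\|\le1.01\lambda|\theta|_1,\qquad\Big\|\sum\theta_lz_l\Big\|_1=|\theta|_1/2.\tag{15}$$

Let $\tilde h_l=\sum_{i\in I_l}|a_i|h_i$ and $J=2^m$. For $\theta\in[-1,1]^{2J}$ consider the density $(2J)^{-1}\sum_{l\le2J}(\tilde h_l+\theta_lz_l)$. Splitting $\theta$ into two halves, let $P_0$, $P_j$, $F$ and $G$ correspond to

$$(0,0),\qquad(r_j,0),\qquad(0,\tfrac12\mathbf 1),\qquad(\mathbf 1,0).$$

Property (C1) follows from (15). To within one percent, the distances from $P_0$ to $F$ and $G$ are $\lambda/4$ and $\lambda/2$, and those from $P_j$ are $3\lambda/4$ and $\lambda/2$. This gives (C2). Finally, $\int z_l^2/\tilde h_l=\int y^2/h$ for every $l$, so $\gamma_{ij}=\frac12 1_{\{i=j\}}\int y^2/h$ and (C3) holds. □

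**Proof of Theorem 2** Let $\mathcal X$ be the completion of $\mathcal E$. By Assumption 1, it is separable, and the translations extend to a strongly continuous group of isometries. Also, $x*y=\int y(s)\tau_sx\,\mathrm ds$ in $\mathcal X$ for $x,y\in\mathcal E$, because the Riemann sums converge as test functions. By Lemmas 3 and 2, (10) and (11) hold in $\mathcal X$, and $\mathcal X$ has type greater than one.

*Reflexivity.* Suppose that $\mathcal X$ is not reflexive and take $(u_k)$ from (F5). Its defining property passes to subsequences. By (F4) and Ramsey's theorem, we may assume that it is weakly Cauchy and that $\|u_k-u_l\|\to\sigma$ as $k,l\to\infty$ with $k\ne l$.

Fix $m$. For $c\in\mathbb R^{2m}$ with $\sum c_i=0$, the sequence $\sum_ic_iu_{k+i}$ is weakly null. By (11), any subsequential limit of the functions $c\mapsto\|\sum_ic_iu_{k+i}\|^2$ is a quadratic form on this hyperplane. It equals $\sigma^2$ at each difference of two distinct coordinate vectors, so it is $\sigma^2|c|_2^2/2$. Take the first $m$ coordinates of $c$ equal to $1/m$ and the others equal to $-1/m$. Then (F5) gives $\theta^2\le\sigma^2/m$, which is false for large $m$. Thus $\mathcal X$ is reflexive.

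*Decomposition.* Apply (F6) to the complexification of $\mathcal X$. As a weak limit of translations, $\pi$ preserves $\mathcal X$ and commutes with translations. For $a\in\pi\mathcal X$ we have $\tau_{s_k}a\to a$ in norm, because this holds for eigenvectors and extends to their closed span.

Let $H$ be the kernel of $\pi$ in $\mathcal X$. For $z\in H$ the sequence $\tau_{s_k}z$ is weakly null. Invariance and (10) give

$$\|a+z\|^2=\lim_k\|a+\tau_{s_k}z\|^2=\|a\|^2+\|z\|^2.$$

Similarly, (11) gives $\Pi(z,z')=\lim_k\Pi(\tau_{s_k}z,\tau_{s_k}z')=0$ for $z,z'\in H$. Hence $H$ is a Hilbert space, and

$$\|x\|^2=\|x-\pi x\|^2+\|\pi x\|^2.\tag{16}$$

*The first term of (16).* We use the classical spectral argument (compare Yaglom 1957; Modeste and Dombry 2024). For $x\in\mathcal E$ put $z=x-\pi x$. By Bochner's theorem,

$$\langle\tau_sz,z\rangle=\int e^{\mathrm is't}\,\mathrm d\sigma_x(t)$$

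for a finite symmetric measure $\sigma_x$. The space $H$ has no nonzero invariant vector, so $\sigma_x(\{0\})=0$ by the mean ergodic theorem.

The integral formula for convolution gives $\sigma_{x*y}=|\hat y|^2\sigma_x$. Since $x*y=y*x$, it follows that

$$|\hat y|^2\sigma_x=|\hat x|^2\sigma_y,\qquad x,y\in\mathcal E.$$

The open sets $\{\hat y\ne0\}$ cover $\mathbb R^d\setminus\{0\}$, and the measures $|\hat y|^{-2}\sigma_y$ on them agree on overlaps. They define a symmetric, locally finite measure $W$ with $\sigma_x=|\hat x|^2W$. Therefore $\|x-\pi x\|^2=\int|\hat x|^2\,\mathrm dW$.

*The second term of (16).* Let $\varphi\ne0$ be a common eigenvector of the adjoint translations in the complex dual. Its eigenvalues form a continuous character, so $\varphi(\tau_sx)=e^{\mathrm is't}\varphi(x)$ for some $t$. Evaluating $\varphi(x*y)$ in two ways gives $\hat y(t)\varphi(x)=\hat x(t)\varphi(y)$. If $t\ne0$, it follows that $\varphi$ is a nonzero multiple of $x\mapsto\hat x(t)$, and so $t\in\Lambda$.

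If $t=0$, then $v\mapsto\varphi(\partial_iv)$ is a translation invariant Schwartz distribution, and hence a multiple of $\int v$. Every $x\in\mathcal E$ can be written as $\sum_i\partial_iv_i$ with $v_i\in C_c^\infty$, and then $\int v_i=-\mu_i(x)$. Thus $\varphi(x)$ is a linear function of $\mu(x)$.

Now suppose that $\ell(x)=0$. All these eigenvectors then vanish at $x$. Apply (F6) to the adjoint group, obtaining a projection $\tilde\pi$ and a sequence $(\tilde s_k)$. For every functional $\varphi$,

$$\varphi(\tau_{\tilde s_k}x)\to(\tilde\pi\varphi)(x)=0.$$

So zero is in the weak closure of the orbit of $x$, and $\pi x=0$. Consequently $N(\ell(x))=\|\pi x\|$ defines a seminorm on $\ell(\mathcal E)$, which proves (2).

*Countability.* For $t\in\Lambda$, let $\varphi_t$ be the functional $x\mapsto\hat x(t)$, scaled to have norm one. If $t_1\ne t_2$, choose $s$ with $e^{\mathrm is'(t_1-t_2)}=-1$. Applying the adjoint of $\tau_s$ shows that $\|\varphi_{t_1}-\varphi_{t_2}\|=\|\varphi_{t_1}+\varphi_{t_2}\|$, so both norms are at least one. The dual of a separable reflexive space is separable. Hence $\Lambda$ is at most countable. □

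**Proof of Theorem 3** If (3) holds, Theorem 1(b) with $k=d$ and $M=2$ bounds $\kappa_n(D)$.

Suppose that (3) fails. Under Assumption 2, the conclusion of Theorem 2 would force $\Lambda=\emptyset$ and hence (3). So $D$ breaks down at every rate $\alpha<1/2$. Conditions (B1) and (B2) give $\kappa_n(D)\ge0.49c^2n^\alpha$ for all $n$, with $c$ independent of $n$. Proposition 1 gives $\kappa_n(D)\le8\sqrt n$. □

**Proof of Corollary 1** Sufficiency follows from Theorem 1(a). For necessity, homogeneity implies Assumption 2, so (3) holds with $W$ symmetric and locally finite on $\mathbb R^d\setminus\{0\}$.

Such a $W$ is unique. Indeed, if $\mu(x)=0$, then

$$\|x+\tau_sx\|^2-2\|x\|^2=2\int\cos(s't)|\hat x(t)|^2\,\mathrm dW(t),$$

which determines $|\hat x|^2W$. Each $t\ne0$ has $\hat x(t)\ne0$ for some such $x$.

By uniqueness, $|t|^{2\gamma}W$ is invariant under dilations and orthogonal transformations. It therefore equals $K|t|^{-d}\,\mathrm dt$. We have $K>0$ because $N\circ\mu$ is not a norm on $\mathcal E$. Finiteness of the integral when $\mu(x)\ne0$ forces $\gamma<1$. Finally, $N\circ\mu$ is homogeneous both of degree 1 and of degree $\gamma$, so it vanishes. □

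**Proof of Theorem 4** For uniformly bounded functions on the cube, pointwise convergence of the Fourier transforms is equivalent to weak* convergence in $L^\infty$.

*Necessity.* Let $\mathcal X$ consist of the functions in $L^{2\beta}$ with integral zero, and put $\|\cdot\|_*=\|\cdot\|_{2\beta}$. This space has type 2. The norm $\|\cdot\|$ extends to it, and the two norms are equivalent on the span of a Rademacher sequence. We show that reversals of exponent 2 imply $\inf_nR_n^V(\mathcal B)>0$.

Let $K,\varepsilon$ be as in (9), and define

$$Tx=x1_{\{|x|\le M\}}-\int x1_{\{|x|\le M\}}.$$

If $x\in\mathcal X$ and $\|x\|_*\le K$, then $\|x-Tx\|\le2K_1K^2/M$. Fix $M$ so that this is at most $\varepsilon/12$, and put $\lambda=1/(2M)$. The densities

$$p_j=1+\lambda Tx_j,\qquad p_0=m^{-1}\sum_{j=1}^mp_j,\qquad f=1-\lambda Ta,\qquad g=1-\lambda Tb$$

belong to $\mathcal B$. For large $m$ we have $\|m^{-1}\sum x_j\|\le K_1K/\sqrt m\le\varepsilon/12$. By (9), $F$ is then closer than $G$ to $P_0$, and $G$ is closer than $F$ to each $P_j$, in both cases by at least $\lambda\varepsilon/2$.

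The $L^2$ inner products $\langle p_i,p_j\rangle$ lie in $[0,2]$. By starting from a much larger family and applying Ramsey's theorem, we may assume that those with $1\le i<j\le m$ are within $1/m$ of a common value. For fixed $n$,

$$\Big\|\frac1m\sum_{j=1}^mp_j^{\otimes n}-p_0^{\otimes n}\Big\|_2^2=\frac1{m^2}\sum_{i,j=1}^m\langle p_i,p_j\rangle^n-\frac2m\sum_{j=1}^m\langle p_j,p_0\rangle^n+\langle p_0,p_0\rangle^n.$$

Apart from the $m$ diagonal terms of the first sum, all the inner products here are within $O(1/m)$ of the common value. The expression therefore tends to zero as $m\to\infty$. It dominates the squared $L^1$ distance, so $R_n^V(\mathcal B)\ge\lambda\varepsilon/4$ for every $n$.

Thus, if $R_n^V(\mathcal B)\to0$, Lemma 2(ii) applies. For sequences as in the statement, (10) and (11) give

$$\Pi(x_k,y_k)=\Pi(x,y)+\Pi(x_k-x,y_k-y)+o(1)=\Pi(x,y)+o(1).$$

*Sufficiency.* Let $\|x\|_w^2=\int|\hat x|^2w$, where $w$ is the standard normal density. This norm metrizes the weak* topology on the compact set $S=\{x\in\mathcal E_b:|x|\le2\}$. By (4), $\Pi$ is uniformly continuous on $S\times S$.

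Fix $\delta>0$ and write $\Phi(p)=\|p-f\|^2-\|p-g\|^2$. All constants below are independent of $F,G\in\mathcal B$. By Assumption 3 and the boundedness of the densities, there is $\gamma>0$ such that

$$\|p-q\|_2\le3\gamma\ \Longrightarrow\ |\Phi(p)-\Phi(q)|\le\delta,\qquad P,Q\in\mathcal B.$$

Choose an integer $J\ge1$ with $2^J\ge2/\gamma^2$. Since $\Pi(x,0)=0$, there is $\eta>0$ such that $|\Pi(x,z)|\le\delta/J$ whenever $x,z\in S$ and $\|z\|_w\le\eta$.

Let $\mathcal U$ be a closed $\|\cdot\|_w$-ball of radius $\eta$ in $\mathcal B$. For $p,q\in\mathcal U$ put $\bar p=(p+q)/2$ and $z=(p-q)/2$. Then

$$\big|\tfrac12\{\Phi(p)+\Phi(q)\}-\Phi(\bar p)\big|=\tfrac12\big|\Pi(\bar p-f,z)-\Pi(\bar p-g,z)\big|\le\delta/J.$$

Let $\mathcal U_\pm=\{p\in\mathcal U:\pm\Phi(p)\ge2\delta\}$. Iterating the last inequality shows that every average of $2^J$ members of $\mathcal U_\pm$ satisfies $\pm\Phi\ge\delta$. Averages of the two kinds are therefore more than $3\gamma$ apart in $L^2$.

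Every point of the convex hull of $\mathcal U_\pm$ is within $\gamma$ of such an average. This is Maurey's sampling argument: draw $2^J$ members independently according to the mixing weights, and note that the mean squared error of their average is at most $2/2^J$.

The two convex hulls are thus at $L^2$ distance at least $\gamma$. On $\mathcal B$ we have $1-\rho(P,Q)\ge\|p-q\|_2^2/16$. Two dominated convex sets whose pairwise affinities are at most $\rho_0$ can be tested from $k$ observations with errors at most $\rho_0^k$ (Le Cam 1986, Chap. 16; this is also the proof of Lemma 1 without the exponential weights). Hence $\mathcal U_+$ and $\mathcal U_-$ can be tested with errors at most $e^{-k\gamma^2/16}$. If one of them is empty, a constant decision suffices.

Finally, take a finite $\eta/3$-net of $\mathcal B$ for $\|\cdot\|_w$. Use the first $n_1=\lfloor n/2\rfloor$ observations to find the point of the net whose CF is closest in $L^2(w)$ to the empirical CF. The mean squared $L^2(w)$ error of the empirical CF is at most $1/n_1$. So the ball $\mathcal U$ of radius $\eta$ about the chosen point contains $P$ with probability at least $1-9/(n_1\eta^2)$. Apply the test for this ball to the remaining observations, and select $G$ if it decides for $\mathcal U_+$.

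When $|\Phi(p)|<2\delta$, either choice costs at most $\sqrt{2\delta}$. Therefore

$$R_n^V(\mathcal B)\le\sqrt{2\delta}+\Delta\big\{9/(n_1\eta^2)+e^{-n\gamma^2/32}\big\},$$

where $\Delta$ is the diameter of $\mathcal B$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. □

## References

Aiyer, S., Mansour, Y., Moran, S., Shao, H. (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

Albiac, F., Kalton, N. J. (2006). *Topics in Banach space theory*. New York: Springer.

Beauzamy, B., Lapresté, J.-T. (1984). *Modèles étalés des espaces de Banach*. Paris: Hermann.

Bounliphone, W., Belilovsky, E., Blaschko, M. B., Antonoglou, I., Gretton, A. (2016). A test of relative similarity for model selection in generative models. *International Conference on Learning Representations*. arXiv:1511.04581.

Bousquet, O., Kane, D., Moran, S. (2019). The optimal approximation factor in density estimation. *Proceedings of Machine Learning Research*, *99*, 318–341.

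Brück, F., Fermanian, J.-D., Min, A. (2023). Distribution free tests for model selection based on maximum mean discrepancy with estimated parameters. arXiv:2305.07549.

Brunel, A., Sucheston, L. (1974). On B-convex Banach spaces. *Mathematical Systems Theory*, *7*, 294–299.

Cox, D. R. (1961). Tests of separate families of hypotheses. *Proceedings of the fourth Berkeley symposium on mathematical statistics and probability* (Vol. 1, pp. 105–123). Berkeley: University of California Press.

Cox, D. R. (1962). Further results on tests of separate families of hypotheses. *Journal of the Royal Statistical Society B*, *24*, 406–424.

Donoho, D. L., Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, *19*, 633–667.

Dvoretzky, A. (1961). Some results on convex bodies and Banach spaces. *Proceedings of the international symposium on linear spaces* (pp. 123–160). Jerusalem: Jerusalem Academic Press.

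Feigin, P. D., Heathcote, C. R. (1976). The empirical characteristic function and the Cramér–von Mises statistic. *Sankhyā A*, *38*, 309–325.

Gao, Z., Sun, Y., Su, H. (2025). Statistical inference for generative model comparison. arXiv:2501.18897.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

James, R. C. (1964a). Weak compactness and reflexivity. *Israel Journal of Mathematics*, *2*, 101–119.

James, R. C. (1964b). Uniformly non-square Banach spaces. *Annals of Mathematics*, *80*, 542–550.

Jiménez-Gamero, M. D., Batsidis, A., Alba-Fernández, M. V. (2016). Fourier methods for model selection. *Annals of the Institute of Statistical Mathematics*, *68*, 105–133.

Juditsky, A., Nemirovski, A. (2009). Nonparametric estimation by convex programming. *The Annals of Statistics*, *37*, 2278–2300.

Juditsky, A., Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

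Kalton, N. J. (1993). M-ideals of compact operators. *Illinois Journal of Mathematics*, *37*, 147–169.

Kalton, N. J., Werner, D. (1995). Property (M), M-ideals, and almost isometric structure of Banach spaces. *Journal für die reine und angewandte Mathematik*, *461*, 137–178.

Krengel, U. (1985). *Ergodic theorems*. Berlin: de Gruyter.

Le Cam, L. (1986). *Asymptotic methods in statistical decision theory*. New York: Springer.

Maurey, B., Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, *58*, 45–90.

Modeste, T., Dombry, C. (2024). Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, *25*(237), 1–39.

Park, B., Balakrishnan, S., Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.

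Rosenthal, H. P. (1974). A characterization of Banach spaces containing $\ell^1$. *Proceedings of the National Academy of Sciences USA*, *71*, 2411–2413.

Székely, G. J., Rizzo, M. L. (2013). Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, *143*, 1249–1272.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, *57*, 307–333.

Vuong, Q. H., Wang, W. (1993). Minimum chi-square estimation and tests for model selection. *Journal of Econometrics*, *56*, 141–168.

Yaglom, A. M. (1957). Some classes of random fields in $n$-dimensional space, related to stationary random processes. *Theory of Probability and Its Applications*, *2*, 273–320.
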